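# Phase retrieval of vector-valued functions and of their scalar projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** If a vector-valued function in a linear space is determined by its magnitudes up to an orthogonal matrix, then each of its scalar projections is determined by its magnitudes up to a sign. In this paper, we ask in which spaces the converse is true. We show that, in finite dimensions, the converse forces the overlap graph of the nonseparable functions to be chordal. We then find all finite graphs for which it holds for vector fields, and all compactly supported generators on the line for which it holds for the decaying functions of the shift-invariant space. These generators include the B-splines and the Daubechies scaling functions. For them we describe all decaying phase retrievable functions, in every target dimension, and show that $L$ phaseless samples per unit interval determine them, where $L$ is the support length. For bounded complex splines, the converse holds in every order except three.

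## 1. Introduction

In optics and crystallography, a detector records the intensity of a signal and loses its phase. The recovery of a signal from the magnitudes of linear measurements has been studied for finite frames [3], in infinite-dimensional Hilbert spaces [5] and in shift-invariant spaces [7]. For real functions, uniqueness is well understood. A function in a linear space is determined by its absolute value, up to a sign, if and only if it is *nonseparable*, that is, not a sum of two nonzero functions of the space whose product is zero [7].

Chen, Cheng and Sun [6] studied the recovery of vector-valued functions up to an orthogonal transformation. In dimensions two and four, this is conjugate phase retrieval of complex functions [12] and of quaternion functions. They proved that every scalar projection of a phase retrievable function is nonseparable. They also proved the converse for complex piecewise linear splines. The converse reduces the vector-valued problem to the real one, so it is natural to ask: *in which spaces does it hold?*

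In the first part of this paper, we give a necessary condition that applies to every finite-dimensional space: the graph formed by overlapping nonseparable functions must be chordal. For the vector fields on graphs considered in [6], this condition is also sufficient.

In the second part, we answer the question for decaying functions in all shift-invariant spaces on the line with one compactly supported generator. The converse holds exactly when the products of nearby shifts of the generator are linearly independent. The closest earlier work is by Chen and Wang [8]. They in effect obtained the converse for complex functions, assuming that conjugate phase retrieval is possible on each unit interval. That assumption fails whenever the space contains the quadratic polynomials, since
$$|(t-i)^2|=|t^2+1|. \tag{1.1}$$
It therefore excludes B-splines of order $N\ge3$, for which [8] uses $2N-1$ samples of $|f|$ and $2N-5$ samples of $|f'|$ per unit interval. We show that such local ambiguities never extend to decaying functions. For these functions, $N$ samples of the magnitude per unit interval suffice, without derivatives and in any target dimension.

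In the third part, we drop the decay hypothesis for complex splines.

The paper is arranged as follows. Sections 2, 3 and 4 contain the results on chordal graphs, shift-invariant spaces and complex splines respectively. The proofs are given in Section 5.

## 2. Scalar projections and chordal graphs

Let $\mathcal S$ be a real linear space of real functions on a set $D$, and let $\mathcal S^d$ be the space of $\mathbb R^d$-valued functions with components in $\mathcal S$. Identities between functions are understood pointwise.

We call $f\in\mathcal S^d$ *phase retrievable* if every $g\in\mathcal S^d$ with $\|g(x)\|=\|f(x)\|$, $x\in D$, equals $Uf$ for an orthogonal matrix $U$. We call $f$ *totally nonseparable* if $\langle f,e\rangle$ is nonseparable in $\mathcal S$ for every $e\in\mathbb R^d$. By [6, Corollary 3.8], phase retrievable functions are totally nonseparable. The converse is the property

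$(\mathrm P_d)$: *every totally nonseparable function in $\mathcal S^d$ is phase retrievable.*

Two families in $\mathbb R^d$ differ by an orthogonal matrix if and only if they have the same Gram matrix. Appending zero components therefore shows that $(\mathrm P_d)$ implies $(\mathrm P_{d'})$ for $d'\le d$.

Property $(\mathrm P_d)$ passes to the subspace of functions vanishing on a given set. Indeed, phase retrievability and nonseparability have the same meaning in that subspace as in $\mathcal S$. On $D=\mathbb R^n$, the same is true of the subspaces of functions that have compact support or vanish at infinity.

### 2.1. The overlap graph

The *overlap graph* of $\mathcal S$ has the nonzero nonseparable functions as its vertices, and distinct vertices $u,v$ are adjacent if $uv\ne0$. A graph is *chordal* if it has no induced cycle of length at least four. The following theorem underlies our classifications; see Section 5.1 for the proof.

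**Theorem 2.1.** *If a finite-dimensional space $\mathcal S$ has property $(\mathrm P_2)$, then its overlap graph is chordal.*

Chordality alone is not sufficient in general. The polynomials of degree at most two have a complete overlap graph, but they fail $(\mathrm P_2)$ by (1.1).

### 2.2. Vector fields on graphs

Let $\mathcal G=(V,E)$ be a finite simple graph. We call a field $\mathbf f=(\mathbf f_i)_{i\in V}$ in $\mathbb R^d$ phase retrievable if it is determined, up to an orthogonal matrix, by $\|\mathbf f_i\|$, $i\in V$, and $\|\mathbf f_i-\mathbf f_j\|$, $(i,j)\in E$. Sufficient conditions are given in [6, Theorem 3.10] and [10, Theorem 2.2]. We have the following characterization; see Section 5.2 for the proof.

**Theorem 2.2.** *For each $d\ge2$, the following are equivalent.*

(i) *The graph $\mathcal G$ is chordal.*

(ii) *A field $\mathbf f$ in $\mathbb R^d$ is phase retrievable if and only if, for every $e\in\mathbb R^d$, the set $\{i:\langle\mathbf f_i,e\rangle\neq0\}$ is empty or induces a connected subgraph.*

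The implication (i)$\Rightarrow$(ii) is close to classical arguments on chordal matrix completion [2, 13]. It is also related to Alfakih's theorem on chordal frameworks in general position [1], although no general position is required here.

## 3. Phase retrieval in shift-invariant spaces

Let $\psi\ne0$ be a compactly supported real function on $\mathbb R$. Write $\psi_k=\psi(\cdot-k)$, and set
$$S(\psi)=\Big\{\sum_{k\in\mathbb Z}c(k)\psi_k:\ c(k)\in\mathbb R\Big\},\qquad J=\{j\in\mathbb Z:\ \psi\psi_j\ne0\}.$$
Let $S_c(\psi)$ and $S_0(\psi)$ be the subspaces of functions that have compact support and that vanish at infinity, respectively.

We call $\psi$ *normalized* if $J$ generates the group $\mathbb Z$, and $\sum_kc(k)\psi_k=0$ only for $c=0$. Neither requirement restricts the problem.

* Dividing the Laurent polynomials $a_t(z)=\sum_k\psi(t+k)z^k$, $t\in[0,1)$, by their greatest common divisor gives a generator of the same space with linearly independent shifts, cf. [17].
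* If $J$ generates $m\mathbb Z$ with $m\ge2$, then $S(\psi)$ is a sum of $m$ disjointly supported copies of $S(\psi(m\,\cdot))$. A totally nonseparable function lies in one of these copies.
* If $J=\{0\}$, a totally nonseparable function is a vector multiple of one shift, and $(\mathrm P_d)$ is trivial.

When the shifts are linearly independent, the $a_t$ have no common zero in $\mathbb C\setminus\{0\}$, so they generate the unit ideal. Hence there are finitely many points $t_i$ and weights $\lambda_i$ such that
$$c(k)=\sum_i\lambda_if(t_i+k)\quad\text{whenever } f=\sum_kc(k)\psi_k, \tag{3.1}$$
cf. [4]. Thus functions in $S_c(\psi)$ have finitely supported coefficients, and functions in $S_0(\psi)$ have coefficients tending to zero.

### 3.1. Classification of generators

For a normalized generator, put $s=\max J\ge1$ and $L=s+1$. For a set $\Gamma\subset[0,1)$ of $L$ points, define the Laurent polynomials
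$$P_j(t,z)=\sum_{n\in\mathbb Z}\psi(t+n)\psi(t+n-j)z^n,\qquad \Delta_\Gamma(z)=\det\big(P_j(\gamma,z)\big)_{\gamma\in\Gamma,\ 0\le j\le s}.$$
Our main result is the following; see Section 5.4 for the proof.

**Theorem 3.1.** *For a normalized generator $\psi$, the following are equivalent.*

(i) *$S_0(\psi)$ has property $(\mathrm P_d)$ for every $d$.*

(ii) *$S_c(\psi)$ has property $(\mathrm P_L)$.*

(iii) *The products $\psi_k\psi_{k+j}$, $k\in\mathbb Z$, $0\le j\le s$, satisfy no nontrivial finite linear relation.*

(iv) *$\Delta_\Gamma$ is not the zero polynomial for some set $\Gamma\subset[0,1)$ of $L$ points.*

Condition (iii) forces $J=\{-s,\dots,s\}$, but it is stronger than that. For the indicator function of $[0,1)\cup[\frac32,2)\cup[\frac52,3)$ we have $J=\{-2,\dots,2\}$. Every $\Delta_\Gamma$ then vanishes, because two of its three rows coincide.

### 3.2. Phase retrievable functions and their samples

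For generators as in Theorem 3.1, phase retrievability can be read from the coefficients; see Section 5.3 for the proof.

**Theorem 3.2.** *Let $\psi$ be normalized and $\Delta_\Gamma\ne0$. For $d\ge1$ and $f=\sum_kc(k)\psi_k\in S_0(\psi)^d$, the following are equivalent.*

(a) *$f$ is phase retrievable.*

(b) *$f$ is totally nonseparable.*

(c) *For every $k\in\mathbb Z$, the span of $c(k+1),\dots,c(k+s)$ contains either all $c(l)$ with $l\le k$, or all $c(l)$ with $l>k+s$.*

(d) *$f$ is determined in $S_0(\psi)^d$, up to an orthogonal matrix, by $\|f(t)\|$, $t\in\Gamma+\mathbb Z$.*

*For $d\ge L$, the density $L$ in (d) is optimal. More precisely, if*
$$\liminf_{r\to\infty}\ \inf_{x\in\mathbb R}\frac{\#(\Lambda\cap[x,x+r])}{r}<L, \tag{3.2}$$
*then some phase retrievable $f\in S_c(\psi)^d$ is not determined in $S_c(\psi)^d$, up to an orthogonal matrix, by its magnitudes on $\Lambda$.*

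We make no claim of optimality for $d<L$. The determinant condition is easily verified for the usual generators; see Section 5.5 for the proof.

**Proposition 3.3.** *Let $\psi$ vanish outside $[0,L)$, where $L\ge2$ is an integer. Let $\Gamma\subset[0,1)$ consist of $L$ points with*
$$\prod_{\gamma\in\Gamma}\psi(\gamma)\cdot\det\big(\psi(\gamma+j)\big)_{\gamma\in\Gamma,\ 0\le j<L}\ne0. \tag{3.3}$$
*Then $\psi$ is normalized, $s=L-1$, and $\Delta_\Gamma\ne0$.*

The B-spline $B_N$ of order $N\ge2$ is positive on $(0,1)$, and its $N$ pieces form a basis of the polynomials of degree less than $N$. So (3.3) holds for any $N$ distinct points of $(0,1)$.

The Daubechies scaling function with support $[0,L]$, $L\ge3$, is continuous. Its shifts $\psi(\cdot+j)$, $0\le j<L$, are linearly independent on every open subinterval of $(0,1)$ [14, 16, 18]. So $\Gamma$ can be chosen in a subinterval on which $\psi$ has no zero.

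**Corollary 3.4.** *Theorem 3.2 applies to all B-splines of order at least two and all continuous Daubechies scaling functions, with $L$ equal to the support length.*

For the hat function and $d=2$, condition (c) is the one in [6, Proposition 2.9]. The rate $N$ for $B_N$ appears in W. Sun's linear reconstruction of $|f|^2$ on a bounded interval [19], which does not recover $f$. Products of a generator with its shifts are also used by Li and Sun [15] for random phaseless sampling of causal scalar signals.

### 3.3. Several variables

The definitions of $S_c(\psi)$ and $J$ carry over to $\mathbb R^n$, and so does (3.1), by the Nullstellensatz. There the converse fails as soon as the shifts overlap in two directions; see Section 5.4 for the proof.

**Proposition 3.5.** *Let $\psi$ be a compactly supported real function on $\mathbb R^n$ with linearly independent shifts. If $J$ contains two linearly independent vectors, then $S_c(\psi)$ does not have property $(\mathrm P_2)$.*

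## 4. Conjugate phase retrieval of splines without decay

We identify $S(B_N)^2$ with the space of complex splines of order $N$. Phase retrieval then means recovery up to a unimodular constant and conjugation. A *knot* of $f$ is an integer at which $f^{(N-1)}$ has a nonzero jump.

For $N\ge3$, the polynomials in (1.1) show that the converse needs some hypothesis on $f$. Much less than decay is enough, except in one order; see Section 5.6 for the proof.

**Theorem 4.1.** *Let $N\ge2$.*

(i) *If $N\ne3$, every bounded totally nonseparable $f\in S(B_N)^2$ is phase retrievable.*

(ii) *If $N\ge5$, every totally nonseparable $f\in S(B_N)^2$ with at least five knots is phase retrievable, whatever its growth.*

(iii) *There is a periodic totally nonseparable $f\in S(B_3)^2$ that is not phase retrievable.*

## 5. Proofs

### 5.1. Proof of Theorem 2.1

In this subsection, $\mathcal S$ is finite-dimensional and has $(\mathrm P_2)$. For subspaces $X,Y$, we write $XY=0$ if $xy=0$ for all $x\in X$ and $y\in Y$.

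Call $a\in\mathcal S$ a *part* of $h$ if $a(h-a)=0$, that is, if $a=h$ wherever $a\neq0$. Thus $h$ is nonseparable when its only parts are $0$ and $h$. By finite dimensionality, every nonzero $h$ is a sum of nonzero nonseparable functions with pairwise zero products, cf. [9]. We fix one such sum for each $h$ and call its terms the *pieces* of $h$.

A *splitting* is a pair $(A,B)$ of subspaces that is maximal subject to $AB=0$. For a splitting we have $A\cap B=\{0\}$. By maximality, $A$ and $B$ contain all parts of their elements. A function is separable if and only if it lies in $(A+B)\setminus(A\cup B)$ for some splitting.

**Lemma 5.1.** *There are only finitely many splittings.*

*Proof.* Let $Z_1,\dots,Z_m$ be the irreducible components of the Zariski closure of the set of point evaluations in the dual space $\mathcal S^*$. If $AB=0$, every point evaluation lies in $A^\perp\cup B^\perp$. So each $Z_i$ lies in $A^\perp$ or in $B^\perp$. Let $I=\{i:Z_i\subset A^\perp\}$. Then
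$$A\subset\Big(\bigcup_{i\in I}Z_i\Big)^{\perp},\qquad B\subset\Big(\bigcup_{i\notin I}Z_i\Big)^{\perp}.$$
The two right-hand spaces have zero product. For a splitting both inclusions are therefore equalities, so $I$ determines the splitting. ∎

**Lemma 5.2.** *Let $u,v$ be nonzero nonseparable functions with $uv=0$. Then the only parts of $u+v$ are $0,u,v,u+v$. Consequently, if $u+v\in A+B$ for a splitting $(A,B)$, then $u,v\in A\cup B$.*

*Proof.* Put $h=u+v$. The parts of $h$ in $\operatorname{span}(u,v)$ are the four listed. Suppose that $w$ is a part outside this span. Then
$$F=\Big(h,\ \frac{u-v}{\sqrt2},\ \frac{2w-h}{\sqrt2}\Big)$$
is a basis of $R=\operatorname{span}(u,v,w)$, and $F_1^2=F_2^2+F_3^2$.

For $M\in O(1,2)$, write $MF=(f_1,g_1,g_2)$. Then $(f_1,0)$ and $(g_1,g_2)$ have the same magnitudes. They do not differ by an orthogonal matrix, since $g_1,g_2$ are linearly independent. By $(\mathrm P_2)$, $f_1$ is separable.

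The nonzero multiples of these functions $f_1$ fill an open cone in $R$. By Lemma 5.1, we can choose one that avoids every $A+B$ not containing $R$. Since it is separable, there is a splitting with $R\subset A+B$, $R\not\subset A$ and $R\not\subset B$.

Now $u,v\in A\cup B$. Write $w=a+b$ with $a\in A$ and $b\in B$. If $u,v\in A$, then $bh=0$, while $b=w=h$ wherever $b\ne0$. This gives $b=0$ and $R\subset A$, which is false. Likewise $u,v$ are not both in $B$.

So we may assume that $u\in A$ and $v\in B$. Then
$$0=w(h-w)=a(u-a)+b(v-b).$$
The two terms have disjoint supports, so both vanish. Hence $a\in\{0,u\}$ and $b\in\{0,v\}$, contrary to the choice of $w$.

For the last assertion, write $u+v=a+b$ with $a\in A$ and $b\in B$. Then $a$ is one of the four parts, and $A,B$ contain all parts of their elements. ∎

*Proof of Theorem 2.1.* Call a subspace $X$ *connected* if, for every splitting, $X\subset A+B$ implies $X\subset A$ or $X\subset B$. The line spanned by a nonzero nonseparable function is connected. If $X,Y$ are connected and $XY\neq0$, then $X+Y$ is connected.

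A *square* is a quadruple $(U_1,V_1,U_2,V_2)$ of connected subspaces such that
$$U_1V_1=U_2V_2=0,\qquad U_1U_2\ne0,\quad U_1V_2\ne0,\quad V_1U_2\ne0,\quad V_1V_2\ne0.$$
An induced cycle $h_1,\dots,h_n$, $n\ge4$, in the overlap graph gives the square
$$\big(\mathbb Rh_1,\ \mathbb Rh_3,\ \mathbb Rh_2,\ \operatorname{span}(h_4,\dots,h_n)\big).$$
We show that a square in $\mathcal S$ produces a square in a proper subspace $\{h\in\mathcal S:h(x_0)=0\}$. That subspace inherits $(\mathrm P_2)$, so induction on the dimension then shows that there are no squares.

**Step 1: choice of four functions.** Take a square of maximal total dimension. Then
$$h\text{ nonseparable},\quad hU_i=0,\quad hV_i\ne0\quad\Longrightarrow\quad h\in V_i, \tag{5.1}$$
since otherwise $V_i+\mathbb Rh$ could replace $V_i$. The same holds with $U_i$ and $V_i$ interchanged.

On $U_1\times V_1\times U_2\times V_2$, consider the conditions
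$$x\in A,\quad x\in B,\quad x\in A+B,\quad xy=0,\quad x,y\text{ linearly dependent modulo }A+B.$$
Here $x,y$ range over distinct coordinates and $(A,B)$ over the splittings. These are finitely many algebraic conditions. Choose $(u_1,v_1,u_2,v_2)$ so that it satisfies only those conditions that hold identically. By connectedness, the four functions are nonseparable. Also $u_1v_1=u_2v_2=0$, and the other four products are nonzero.

The four functions are linearly independent. Otherwise $\alpha u_1+\beta v_1=\gamma u_2+\delta v_2\ne0$ for some scalars. Comparing nonseparable parts by Lemma 5.2, one of $u_1,v_1$ would be proportional to one of $u_2,v_2$. This contradicts the pattern of products.

**Step 2: a splitting.** The components of
$$F=(u_1+v_1,\ u_2+v_2,\ u_1-v_1,\ u_2-v_2)$$
form a basis of a space $R$, and $F_1^2+F_2^2=F_3^2+F_4^2$. For $M\in O(2,2)$, write $MF=(f,g)$ with $f,g\in\mathcal S^2$. These two functions have equal magnitudes, and their four components are linearly independent. By $(\mathrm P_2)$, the plane spanned by the components of $f$ contains a separable function.

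These planes are exactly the positive definite planes of a form of signature $(2,2)$ on $R$, so they form an open set of planes. Choose one that meets trivially every $R\cap(A+B)$ of dimension at most two. We obtain a splitting such that $R_0=R\cap(A+B)$ satisfies
$$\dim R_0\ge3,\qquad R_0\not\subset A,\qquad R_0\not\subset B.$$

The space $R_0$ meets each $\operatorname{span}(u_i,v_i)$ nontrivially. By Lemma 5.2, one of $u_i,v_i$ lies in $A\cup B$. After interchanging $U_i$ and $V_i$ if necessary, it is $u_i$. Since $u_1u_2\ne0$, we may assume that $u_1,u_2\in A$.

If $v_i\in A+B$, then $v_i\in A$, because $v_iu_{3-i}\ne0$. If this happened for one or both indices, we would have $R_0\subset A$. Hence $v_1,v_2\notin A+B$, and $R_0$ is spanned by $u_1,u_2$ and a function
$$v_1-\lambda v_2=a+b,\qquad \lambda\ne0,\quad a\in A,\quad 0\ne b\in B. \tag{5.2}$$
By the choice in Step 1,
$$U_1+U_2\subset A,\qquad V_1+V_2\subset\mathbb Rv_1+A+B. \tag{5.3}$$

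**Step 3: descent.** Let $h$ be a piece of $b$. Then $hU_1=hU_2=0$ by (5.3). If $hv_1=0$, then (5.2) shows that $h$ is a part of $-\lambda v_2$. This gives $h=-\lambda v_2$, contradicting $hu_1=0$. So $hv_1\ne0$, and similarly $hv_2\ne0$. By (5.1), we conclude that $b\in V_1\cap V_2$.

Pick $x_0$ with $b(x_0)\ne0$. Then $u_1(x_0)=u_2(x_0)=0$. Put
$$w_i=v_i-\frac{v_i(x_0)}{b(x_0)}\,b\in V_i,\qquad i=1,2.$$
By (5.1), every piece of $w_i$ lies in $V_i$. At least one piece lies outside $A+B$, since $w_i$ does. If two did, then by (5.3) a combination of them with nonzero coefficients would lie in $A+B$, contrary to Lemma 5.2. Let $v_i'$ be the unique piece outside $A+B$.

No piece $h$ of $w_i$ lies in $A$. Indeed, $hb=0$ would give $h(v_i-h)=h(w_i-h)=0$, and so $v_i=h\in A$. All pieces other than $v_i'$ therefore lie in $B$, and $v_i'-v_i\in B$.

It follows that $v_i'u_j=v_iu_j$ for all $i,j$, and that $v_1'-\lambda v_2'\in A+B$. Since $v_1'\notin A+B$, Lemma 5.2 gives $v_1'v_2'\ne0$. The nonseparable functions $u_1,v_1',u_2,v_2'$ all vanish at $x_0$. They span the four lines of a square in $\{h:h(x_0)=0\}$, and this subspace does not contain $b$. ∎

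### 5.2. Proof of Theorem 2.2

We use the following form of Dirac's observation on separators [11].

**Lemma 5.3.** *Let $X,Y$ be disjoint connected vertex sets in a chordal graph, with no edge between them. Then the vertices that have a neighbor in both $X$ and $Y$ are pairwise adjacent.*

*Proof.* If two such vertices were nonadjacent, shortest paths joining them through $X$ and through $Y$ would form an induced cycle of length at least four. ∎

**Lemma 5.4.** *Let $(c_k)$ and $(c_k')$ be families in $\mathbb R^d$ whose Gram matrices agree on $T\cup\{i\}$ and on $T\cup\{j\}$. Suppose that $\langle c_i,c_j\rangle\ne\langle c_i',c_j'\rangle$. Then some vector $e$ is orthogonal to all $c_t$, $t\in T$, but to neither $c_i$ nor $c_j$.*

*Proof.* If $c_i=\sum_{t\in T}\alpha_tc_t$, then the agreement on $T\cup\{i\}$ gives $c_i'=\sum_t\alpha_tc_t'$. The agreement on $T\cup\{j\}$ then gives $\langle c_i,c_j\rangle=\langle c_i',c_j'\rangle$. So $c_i$, and likewise $c_j$, lies outside the span of the $c_t$. The orthogonal complement of that span is not a union of two proper subspaces, which gives $e$. ∎

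*Proof of Theorem 2.2.* Orient the edges. Identify $u\in\mathbb R^V$ with the function on $V\sqcup E$ that takes the values $u_i$ and $u_i-u_j$. Two such functions have zero product exactly when their supports in $V$ are disjoint and joined by no edge. So a nonzero $u$ is nonseparable exactly when its support in $V$ is connected, and (ii) is property $(\mathrm P_d)$ for this space.

The coordinate vectors induce a copy of $\mathcal G$ in the overlap graph. Thus (ii) implies (i) by Theorem 2.1.

Conversely, let $\mathcal G$ be chordal, and let $\mathbf f,\mathbf g$ have the same absolute and relative magnitudes. Call $(i,j)$ *bad* if $\langle\mathbf f_i,\mathbf f_j\rangle\ne\langle\mathbf g_i,\mathbf g_j\rangle$. The vertices of a bad pair are distinct and nonadjacent. If there is no bad pair, then $\mathbf g=U\mathbf f$.

For a bad pair, delete $i$ and its neighbors, and let $C$ be the component of $j$ in the remaining graph. Choose a bad pair with $\#C$ minimal. Let $T$ be the set of vertices outside $C$ that have a neighbor in $C$. They are neighbors of $i$, and they are pairwise adjacent by Lemma 5.3.

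No pair $(t,j)$ with $t\in T$ is bad. Indeed, deleting $t$ and its neighbors removes all of $T$ and a vertex of $C$, and so would give a smaller component. Lemma 5.4 now provides a projection of $\mathbf f$ whose support contains $i$ and $j$ and avoids $T$. This support is disconnected, which proves $(\mathrm P_d)$. ∎

### 5.3. Proof of Theorem 3.2

A *gap* in a real sequence is a run of $s$ consecutive zeros with a nonzero term somewhere on each side. A vector space is not a union of two proper subspaces, so condition (c) says exactly that no sequence $\langle c(\cdot),e\rangle$ has a gap. A function whose coefficients have a gap is separable. Hence (b) implies (c) for every $f\in S(\psi)^d$.

**Lemma 5.5.** *Let $c,c':\mathbb Z\to\mathbb R^d$ satisfy $\langle c(k),c(l)\rangle=\langle c'(k),c'(l)\rangle$ for $|k-l|\le s$. If $c$ satisfies (c), then $c'=Uc$ for an orthogonal matrix $U$.*

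*Proof.* Otherwise, take $i<j$ with unequal inner products and $j-i$ minimal. Lemma 5.4 with $T=\{i+1,\dots,i+s\}$ produces a gap. ∎

The next lemma is used both for the density bound and for Theorem 3.1. Its gluing step is the standard one from positive semidefinite completion [13].

**Lemma 5.6.** *Let $\psi$ be normalized. Suppose that the products $\psi_k\psi_{k+j}$, $0\le j\le s$, satisfy a nontrivial finite linear relation on a set $\Lambda\subset\mathbb R$. Then there are $f,g\in S_c(\psi)^L$ such that $\|f\|=\|g\|$ on $\Lambda$, $f$ satisfies (c), and $g\ne Uf$ for every orthogonal $U$.*

*Proof.* Write the relation as
$$\sum_{k,l}Q(k,l)\psi_k\psi_l=0\quad\text{on }\Lambda,$$
where $Q\ne0$ is symmetric, finitely supported, and zero for $|k-l|>s$. Let $Q_k$ be its restriction to $W_k=\{k,\dots,k+s\}$. We first arrange that, for each $k$, there is $w_k\in\mathbb R^{W_k}$ with nonzero first and last entries such that
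$$w_k^TQ_kw_k<0\qquad\text{or}\qquad Q_kw_k=0. \tag{5.4}$$

If some $\psi_{k_0}\psi_{k_0+s}$ vanishes on $\Lambda$, we use this as the relation. Then $Q_{k_0}$ is indefinite and all other $Q_k$ are zero, so (5.4) can be met.

Otherwise, for each $k$ choose $t\in\Lambda$ with $\psi_k(t)\psi_{k+s}(t)\ne0$. Then $\psi_l(t)=0$ for $l\notin W_k$, so $w=(\psi_l(t))_{l\in W_k}$ satisfies $w^TQ_kw=0$. If $Q_k$ is positive semidefinite, take $w_k=w$. If it is not, the first alternative in (5.4) holds on a nonempty open set, from which we choose $w_k$.

Take $n\ge0$ such that $Q_k=0$ for $|k|>n$. Let $c(-n),\dots,c(-n+s-1)$ be a basis of $\mathbb R^s\subset\mathbb R^L$. Define $c(k+s)$ successively by
$$\sum_{l\in W_k}w_k(l)c(l)=0,\qquad -n\le k\le n,$$
and put $c=0$ outside $[-n,n+s]$. Any $s$ consecutive vectors within this range form a basis of $\mathbb R^s$. Thus $c$ satisfies (c).

Let $G_k$ be the Gram matrix of $c$ on $W_k$. For $|k|\le n$, its kernel is $\mathbb Rw_k$. By (5.4), all the matrices $G_k-\varepsilon Q_k$ are positive semidefinite for a sufficiently small $\varepsilon>0$.

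We construct $c':\mathbb Z\to\mathbb R^L$ with Gram matrix $G_k-\varepsilon Q_k$ on each $W_k$, starting with zeros far to the left. At each step, realize the next matrix by $L$ vectors in $\mathbb R^L$. Then apply an orthogonal matrix that maps the first $s$ of them to the vectors already chosen. The prescribed diagonal entries show that $c'$ is finitely supported.

The functions $f,g$ with coefficients $c,c'$ satisfy
$$\|f\|^2-\|g\|^2=\varepsilon\sum_{k,l}Q(k,l)\psi_k\psi_l,$$
which vanishes on $\Lambda$. Since $Q\neq0$, their coefficients have different Gram matrices. ∎

*Proof of Theorem 3.2.* The implications (d)$\Rightarrow$(a)$\Rightarrow$(b)$\Rightarrow$(c) follow from the definitions and the remarks above.

Assume (c), and let $g=\sum_kc'(k)\psi_k\in S_0(\psi)^d$ have the same magnitudes as $f$ on $\Gamma+\mathbb Z$. For $0\le j\le s$, put
$$q_j(k)=(2-\delta_{j0})\big(\langle c(k),c(k+j)\rangle-\langle c'(k),c'(k+j)\rangle\big).$$
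By (3.1), these sequences tend to zero at $\pm\infty$. With $(\tau q)(n)=q(n-1)$, we have
$$\|f(t+n)\|^2-\|g(t+n)\|^2=\sum_{j=0}^s\sum_kq_j(k)(\psi_k\psi_{k+j})(t+n)=\sum_{j=0}^s\big(P_j(t,\tau)q_j\big)(n). \tag{5.5}$$
This vanishes for $t\in\Gamma$. Multiplying by the adjugate matrix gives $\Delta_\Gamma(\tau)q_j=0$ for every $j$.

The complex solutions of this recurrence that tend to zero at $\pm\infty$ form a finite-dimensional $\tau$-invariant space. If this space were nonzero, it would contain an eigenvector of $\tau$. But a nonzero geometric sequence cannot tend to zero in both directions. Hence all $q_j$ vanish, and Lemma 5.5 gives (d).

Finally, assume (3.2). For some $\delta>0$, there are intervals of arbitrarily large length $r$ that contain fewer than $(L-\delta)r$ points of $\Lambda$. Each contains the supports of at least $L(r-C)$ of the products $\psi_k\psi_{k+j}$, where $C$ depends only on $\psi$. For large $r$ these products are linearly dependent on $\Lambda$. Lemma 5.6 supplies $f$ and $g$, to which we append zero components if $d>L$. The function $f$ is phase retrievable because it satisfies (c). ∎

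### 5.4. Proofs of Proposition 3.5 and Theorem 3.1

Let $\psi$ on $\mathbb R^n$ have linearly independent shifts and $J\ne\{0\}$, and suppose that $S_c(\psi)$ has $(\mathrm P_2)$. By (3.1), the functions vanishing outside a given ball form a finite-dimensional subspace. Applying Theorem 2.1 to these subspaces shows that the overlap graph of $S_c(\psi)$ is chordal.

Order $\mathbb Z^n$ by a linear functional $\ell$ that is injective on $\mathbb Z^n$, with $\ell(k)=k$ when $n=1$. Let $s$ be the largest element of $J$, and let $H$ be the group generated by $J$.

For $0\ne u\in S_c(\psi)$, let $u_-$ and $u_+$ be the first and last indices of its nonzero coefficients. Then
$$u\,\psi_{u_--s}\ne0\qquad\text{and}\qquad u\,\psi_{u_++s}\ne0, \tag{5.6}$$
because exactly one term of $u$ contributes to each product.

If $u$ is a nonzero part of $\psi$, then (5.6) gives $u_--s\in J$ and $u_++s\in J$. This forces $u_-=u_+=0$, and hence $u=\psi$. So the shifts $\psi_k$ are vertices of the overlap graph.

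For $\alpha\in\mathbb R$, the set $\{\psi_k:k\in H,\ \ell(k)\le\alpha\}$ is connected. To see this, join two of its indices by a path in $H$ with steps in $J$. Translate the path by a large multiple of $-s$, and join the original endpoints to the translated ones by steps $-s$. The same argument applies to upper half-spaces, whether open or closed.

*Proof of Proposition 3.5.* Suppose that $(\mathrm P_2)$ holds, and take
$$X=\{\psi_k:k\in H,\ \ell(k)\le0\},\qquad Y=\{\psi_k:k\in H,\ \ell(k)>\ell(s)\}.$$
There is no edge between $X$ and $Y$. Every $\psi_k$ with $k\in H$ and $0<\ell(k)\le\ell(s)$ has the neighbors $\psi_{k-s}\in X$ and $\psi_{k+s}\in Y$. Since $H$ has rank at least two, $\ell(H)$ is dense in $\mathbb R$, so there are infinitely many such $k$. By Lemma 5.3 these shifts are pairwise adjacent. This contradicts the finiteness of $J$. ∎

*Proof of Theorem 3.1.* The implication (i)$\Rightarrow$(ii) is immediate, and (iv)$\Rightarrow$(i) follows from Theorem 3.2.

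(ii)$\Rightarrow$(iii). Since $L\ge2$, the preceding discussion applies with $H=\mathbb Z$. Let $u,v\in S_c(\psi)$ be nonzero and nonseparable with $uv=0$. Put $\alpha=\max(u_-,v_-)$ and $\beta=\min(u_+,v_+)$. We claim that
$$\alpha-\beta>s. \tag{5.7}$$
If $\alpha-\beta=s$, then $uv$ is a nonzero multiple of $\psi_\beta\psi_{\beta+s}\ne0$, which is impossible. If $\alpha-\beta<s$, take
$$X=\{\psi_k:k\le\alpha-s\},\qquad Y=\{\psi_k:k\ge\beta+s\}.$$
Their indices differ by more than $s$, so no edge joins them. By (5.6), each of $u,v$ has a neighbor in both sets. Lemma 5.3 gives $uv\ne0$, again a contradiction. This proves (5.7).

A separable function in $S_c(\psi)$ is a sum of at least two nonzero nonseparable functions with pairwise zero products. By (5.7), their coefficient ranges are pairwise separated by at least $s$ indices. So the coefficients of the sum have a gap. Consequently, condition (c) of Theorem 3.2 implies total nonseparability in $S_c(\psi)^L$.

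If (iii) failed, Lemma 5.6 with $\Lambda=\mathbb R$ would now contradict $(\mathrm P_L)$.

(iii)$\Rightarrow$(iv). Suppose that every $\Delta_\Gamma$ vanishes. Then the rows $(P_j(t,z))_{0\le j\le s}$, $t\in[0,1)$, do not span $\mathbb R(z)^L$ over the field $\mathbb R(z)$. After clearing denominators, we find polynomials $\sum_kq_j(k)z^k$, not all zero, such that
$$\sum_{j=0}^sP_j(t,z)\sum_kq_j(k)z^k=0,\qquad t\in[0,1).$$
The coefficient of $z^n$ on the left is $\sum_{j,k}q_j(k)(\psi_k\psi_{k+j})(t+n)$. This contradicts (iii). ∎

### 5.5. Proof of Proposition 3.3

For $f=\sum_kc(k)\psi_k$, we have $f(\gamma+n)=\sum_{j=0}^{L-1}c(n-j)\psi(\gamma+j)$. So (3.3) implies that the shifts are linearly independent.

For each $0\le j<L$, some $\gamma\in\Gamma$ has $\psi(\gamma)\psi(\gamma+j)\ne0$. Hence $J=\{1-L,\dots,L-1\}$. Finally,
$$P_j(\gamma,z)=z^j\big(\psi(\gamma)\psi(\gamma+j)+O(z)\big).$$
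The coefficient of $z^{L(L-1)/2}$ in $\Delta_\Gamma$ is therefore the left side of (3.3). ∎

### 5.6. Proof of Theorem 4.1

Let $f,g\in S(B_N)^2$ have equal magnitudes, and let $f$ be totally nonseparable. Give $\mathbb R^2\times\mathbb R^2$ the form
$$[(a,b),(a',b')]=\langle a,a'\rangle-\langle b,b'\rangle.$$
Let $F_k$ be the polynomial that equals $(f,g)$ on $[k,k+1]$. Put $K_k(x,y)=[F_k(x),F_k(y)]$, so that $K_k(t,t)=0$.

We first show that $K_k$ does not depend on $k$. Write $F_k(t)-F_{k-1}(t)=(t-k)^{N-1}A_k$ with $A_k\in\mathbb R^4$, and let $\rho_k(t)=[A_k,F_k(t)+F_{k-1}(t)]$. Then
$$2\big(K_k(x,y)-K_{k-1}(x,y)\big)=(x-k)^{N-1}\rho_k(y)+(y-k)^{N-1}\rho_k(x).$$
Setting $x=y$ gives $\rho_k=0$. Hence all $K_k$ equal one polynomial $K$.

Suppose that $K=0$. The $N$ shifts of $B_N$ that are active on a unit interval are linearly independent there. So the coefficients of $f$ and $g$ have the same inner products for $|k-l|\le N-1$. Lemma 5.5 then gives $g=Uf$.

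Suppose from now on that $K\ne0$, and let $R=\operatorname{span}\{K(\cdot,y):y\in\mathbb R\}$. Diagonalizing gives $K(x,y)=\sum_i\pm p_i(x)p_i(y)$ for a basis $(p_i)$ of $R$. The identity $\sum_i\pm p_i^2=0$ is impossible for one or two linearly independent polynomials. Thus $\dim R\ge3$.

The space $R$ is contained in the span of the four components of $F_k$. If these components are linearly independent, then $K$ has rank four. Otherwise their span has dimension at most three. In both cases their span equals $R$, for every $k$.

It follows that $(t-k)^{N-1}\in R$ at each knot $k$ of $f$. Any $N$ of these powers are linearly independent. Therefore
$$3\le\dim R\le\min(4,N),\qquad\text{and $f$ has at most $\dim R$ knots if }\dim R<N. \tag{5.8}$$

(ii) For $N\ge5$, (5.8) shows that $K\ne0$ is possible only when $f$ has at most four knots.

(i) Let $f$ be bounded and $N\ne3$. If $\dim R<N$, then $f$ has finitely many knots, so it is constant on a half-line. On a unit interval there, $g$ is a polynomial of constant magnitude, and so is constant too. This gives $K=0$, a contradiction.

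By (5.8), the only remaining case is $\dim R=N=4$. Since $K$ is symmetric and vanishes on the diagonal,
$$K(x,y)=(x-y)^2\big(\alpha+\beta(x+y)+\gamma xy\big).$$
The numbers $K(k,k+1)=[F_k(k),F_k(k+1)]$ are bounded, so $\beta=\gamma=0$. Then $\dim R=3$, again a contradiction.

(iii) Let $\omega=e^{i\pi/3}$. Let $p$ be the continuous piecewise linear function with integer breakpoints and
$$p(2n)=\omega^n,\qquad p(2n+1)=\omega^n(1+\omega),\qquad n\in\mathbb Z.$$
It traces a six-pointed star. The jump of $p'$ at $k$ is
$$p(k+1)-2p(k)+p(k-1)=(-1)^kp(k).$$
Put $q=p(\cdot+1)$, so that the jump of $q'$ at $k$ is $-(-1)^kq(k)$. The jumps cancel in the derivatives of
$$f=pq\qquad\text{and}\qquad g=p\bar q.$$
Thus $f,g$ are $C^1$ quadratic splines, and $|f|=|g|$.

We have $f(t+2)=\omega^2f(t)$ and $g(t+2)=g(t)$. So $f$ has period six, and $g$ is not a unimodular multiple of $f$ or of $\bar f$.

It remains to show that $f$ is totally nonseparable. On every unit interval, $\operatorname{Im}(\bar pp')=\operatorname{Im}(\bar qq')=\sqrt3/2$. Hence
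$$\operatorname{Im}(\bar ff')=\tfrac{\sqrt3}{2}\big(|p|^2+|q|^2\big)>0\quad\text{on }\mathbb R.$$
So for $e\neq0$, the projection $h=\langle f,e\rangle$ never vanishes together with its derivative.

Suppose that $h=u+v$ with $u,v\in C^1(\mathbb R)$ and $uv=0$. The open sets $\{(u,u')\ne0\}$ and $\{(v,v')\ne0\}$ cover $\mathbb R$. They are disjoint, since $uv$ would be nonzero on a punctured neighborhood of a common point. One of them is therefore empty, and $h$ is nonseparable. ∎

The last argument also applies to $f(t)=(t-i)^2$, for which $\operatorname{Im}(\bar ff')=2(t^2+1)$. This justifies the use of (1.1) in Section 4.
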